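\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\fn}{\mathrm{F}}
\newcommand{\opn}{\mathrm{op}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\title{A Short Proof of Local Convergence for\\ Matrix Completion under Informative Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The locations of the observed entries of a matrix often carry information about their values. Chen, Niu, Xu and Zhu exploit this with two low-rank models that share latent factors. Their main theorem states that projected gradient descent, suitably initialized, converges linearly up to a statistical error. We give a short proof of this theorem with the same initialization radius, sample size, contraction rate and error bound, including the dependence on all condition numbers. Their comparison of nonlinear error metrics is replaced by a linear inequality at the true parameter. Schur's inequality for entrywise products absorbs the sampling error into the noise, so no restricted strong convexity is needed. The only result we import is a standard bound on the operator norm of a matrix with independent entries.
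\end{abstract}

\section{Introduction}

In noisy matrix completion, a low-rank matrix is estimated from a corrupted subset of its entries. This subset is often related to the matrix itself, as when people choose which products to review. \citet{chen2026} describe the values and their missingness by a pair of low-rank models with shared factors, and fit the two together by projected gradient descent. Their main result (Theorem~3 therein) is a local convergence guarantee for this algorithm, which updates eight coupled blocks of parameters.

Guarantees of this kind usually show that a gradient step reduces the distance to the set of true factorizations, and that projection does not increase it \citep{chen2015,tu2016,wang2017,park2018,ma2020}. We keep this scheme. The closest precedent is \citet{han2022}, who treat Tucker factorizations with orthogonality penalties. Two ingredients of the scheme are laborious. One is a perturbation bound that recovers the factors from their product up to rotation. \citet{chen2026} use such an equivalence of error metrics (their Lemma~2), in which four rotations must align six factors at once. The other is curvature of the loss. The least-squares loss is flat along unobserved entries, and the usual remedy is a restricted strong convexity inequality, proved by symmetrization, contraction, concentration of suprema and peeling \citep{negahban2012,klopp2015}.

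In this paper we prove the theorem without either ingredient. First, we collect both prediction errors and all four penalty residuals in one polynomial map, so that a single descent calculation covers all eight blocks. Second, we bound this map from below only through its derivative at the truth. Rotations then become a linear subspace, and we are free to align the factors one at a time. The linearization error has the same order as a term that the descent calculation produces anyway, so nothing is lost. Third, the constraints of the algorithm keep the sampling error of the gradient as small in operator norm as the noise. Only the curvature of the population loss is needed, and it can be read off entry by entry.

Each of these devices has a history. Low-rank problems are treated as compositions with a smooth map by \citet{charisopoulos2021}. Working transversally to the rotations is standard in quotient geometry \citep{luo2021}. It also underlies the two-factor analysis of \citet{cui2026}, who likewise measure noise by a uniform operator norm. The inequality for entrywise products goes back to \citet{schur1911}. It appears in matrix completion in \citet{candes2009}, and \citet{chenli2019} use a closely related inequality to compare sampled and population losses. Our contribution is to combine these ideas so that the theorem for the joint model follows in full from the linear calculation in Lemma~\ref{lem:map}(ii). We know of no proof other than the original one. Its appendix was not available to us, so our description of it rests on the outline in Section~4.1 of \citet{chen2026}.

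Sections~\ref{sec:model} and~\ref{sec:est} recall the model and the algorithm. Section~\ref{sec:theory} states two lemmas and the theorem, and Section~\ref{sec:disc} concludes. The entire proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:gamma} contains an example about the constants, which the proof does not use.

\section{The Joint Low-Rank Model}\label{sec:model}

Let $Y\in\mathbb{R}^{n\times p}$ be the data matrix, and let $Z\in\{0,1\}^{n\times p}$ indicate its observed entries.

\paragraph{Notation}
We write $\|A\|_{\fn}$, $\|A\|_{\opn}$ and $\|A\|_{2,\infty}$ for the Frobenius norm, the operator norm and the largest row norm of $A$. Its extreme singular values are $\sigma_+(A)$ and $\sigma_-(A)$. The entrywise product is $A\circ B$, and $(A\ B)$ is concatenation. The logistic function $\sigma(u)=1/(1+\exp(-u))$ acts on matrices entrywise. The index $m$ always ranges over $\{1,2\}$.

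\medskip
The parameter $\Xi$ consists of $G\in\mathbb{R}^{n\times r}$, $H\in\mathbb{R}^{p\times s}$, $L_m\in\mathbb{R}^{r\times K_m}$, $R_m\in\mathbb{R}^{s\times K_m}$ and $\alpha_m\in\mathbb{R}^n$. With a star marking true values, the model is
\begin{equation}\label{eq:model}
\Theta_m=GL_mR_m^\top H^\top+\alpha_m1_p^\top,\qquad
Y=\Theta_{1*}+E,\qquad
Z_{ij}\overset{\text{ind.}}{\sim}\mathrm{Bernoulli}(\Pi_{ij}),
\end{equation}
where $\Pi=\sigma(\Theta_{2*})$. Put $K=K_1\vee K_2$. The true parameter is normalized as follows.

\begin{condition}\label{cond}
We have $n>r$, $p>s$ and $K\le r,s\le K_1+K_2$. The matrices $L_{m*}$ and $R_{m*}$ have full column rank, and $(L_{1*}\ L_{2*})$ and $(R_{1*}\ R_{2*})$ have full row rank. Moreover,
\[
G_*^\top G_*=nI_r,\qquad H_*^\top H_*=pI_s,\qquad H_*^\top1_p=0,\qquad L_{m*}^\top L_{m*}=R_{m*}^\top R_{m*}.
\]
\end{condition}

Let $\cO$ be the compact set of all parameters
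\[
\big(G_*O_G,\ H_*O_H,\ O_G^\top L_{m*}O_m,\ O_H^\top R_{m*}O_m,\ \alpha_{m*}\big)
\]
with $O_G,O_H,O_1,O_2$ orthogonal. Each of them satisfies Condition~\ref{cond} and gives the same $\Theta_{m*}$.

\section{Model Estimation}\label{sec:est}

\subsection{Joint Estimation}

Given an initial value $\Xi^0$, let $\lambda_m=\sigma_+(L_m^0)\vee\sigma_+(R_m^0)$ and $\lambda=\lambda_1\vee\lambda_2$. These are $\hat\sigma_{m+}$ and $\hat\sigma_+$ in \citet{chen2026}. For $w\in(0,1)$, put $w_1=w$, $w_2=1-w$ and $w_*=w_1\wedge w_2$. The objective is $\mathcal{L}=w_1\ell_1(\Theta_1)+w_2\ell_2(\Theta_2)+\gamma np\,P$, where $\gamma>0$ and
\begin{gather*}
\ell_1(\Theta)=\tfrac12\|Z\circ(Y-\Theta)\|_{\fn}^2,\qquad
\ell_2(\Theta)=-\sum_{i,j}\big\{Z_{ij}\Theta_{ij}+\log(1-\sigma(\Theta_{ij}))\big\},\\
P=\lambda^4\|G^\top G/n-I_r\|_{\fn}^2+\lambda^4\|H^\top H/p-I_s\|_{\fn}^2+\sum_m\|L_m^\top L_m-R_m^\top R_m\|_{\fn}^2 .
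\end{gather*}
For given $M_0,M_1,M_2>0$, the closed convex set $\cC$ is defined by
\[
\|G\|_{2,\infty}^2,\|H\|_{2,\infty}^2\le M_0,\quad H^\top1_p=0,\quad
\|L_m\|_{\opn}^2,\|R_m\|_{\opn}^2\le\frac{M_m}{2M_0},\quad \|\alpha_m\|_\infty\le\frac{M_m}{2}.
\]
The algorithm obtains $\Xi^{t+1}$ from $\Xi^t$ by a simultaneous gradient step on $\mathcal{L}$, followed by Euclidean projection of each block onto its constraints. The step sizes are
\[
\eta_G=\frac{\eta}{p\lambda^4},\qquad \eta_H=\frac{\eta}{n\lambda^4},\qquad
\eta_{L_m}=\eta_{R_m}=\frac{\eta}{np\lambda_m^2},\qquad \eta_{\alpha_m}=\frac{\eta}{p}.
\]

\subsection{Normalized Coordinates}

Set $U=G/\sqrt n$, $V=H/\sqrt p$ and $a_m=\alpha_m/\sqrt n$. We identify $\Xi$ with $x=(U,V,L_m,R_m,a_m)$ and use the Euclidean norm
\begin{equation}\label{eq:norm}
\|x\|^2=\lambda^4\big(\|U\|_{\fn}^2+\|V\|_{\fn}^2\big)+\sum_m\Big\{\lambda_m^2\big(\|L_m\|_{\fn}^2+\|R_m\|_{\fn}^2\big)+\|a_m\|_2^2\Big\}.
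\end{equation}
Let $f=\mathcal{L}/(np)$. The weights in \eqref{eq:norm} match the step sizes, and $\cC$ is a product over blocks. With gradient and projection taken in this norm, the algorithm is therefore
\begin{equation}\label{eq:pgd}
x^{t+1}=\mathcal{P}_{\cC}\big(x^t-\eta\nabla f(x^t)\big).
\end{equation}

\section{Theoretical Results}\label{sec:theory}

The two assumptions in this section are those of \citet{chen2026}.

\begin{assumption}[Data generating process]\label{ass:dgp}
Model~\eqref{eq:model} holds, $\Xi_*\in\cC$ satisfies Condition~\ref{cond}, and $\max_{i,j}\Theta_{2*,ij}\le-M_3$ for some $M_3\in\mathbb{R}$. The entries of $E$ are independent, centered and sub-Gaussian with variance proxy $b^2$, and $E$ is independent of $Z$.
\end{assumption}

Let $\pi_-=\exp(-M_2)/2$ and $\pi_+=\exp(-M_3)\wedge1$. Throughout $\cC$ we have $|\Theta_{m,ij}|\le M_m$, so $\pi_-\le\Pi_{ij}\le\pi_+$. We fix arbitrary $c_0,c_1>0$ and consider the regime
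\begin{equation}\label{eq:regime}
\pi_+\ge c_0\frac{\log^2(n\vee p)}{n\vee p},\qquad \gamma\ge c_1w_*\pi_-.
\end{equation}
As in the original statement, $b$, $M_1$ and $\gamma$ are $O(1)$. Precisely, a \emph{constant} is a positive number that depends only on $c_0$, $c_1$ and upper bounds for $b$, $M_1$ and $\gamma$. The constants $c$ and $C$ may change from line to line.

\subsection{The Residual Map}

Let $\sigma_{m\pm}=\sigma_\pm(L_{m*})=\sigma_\pm(R_{m*})$, $\sigma_+=\sigma_{1+}\vee\sigma_{2+}$ and $\sigma_-=\sigma_{1-}\wedge\sigma_{2-}$. The condition numbers are
\[
\kappa_+=\frac{\sigma_+}{\sigma_-},\qquad
\kappa=\frac{\sigma_+((L_{1*}\ L_{2*}))}{\sigma_-((L_{1*}\ L_{2*}))}\vee\frac{\sigma_+((R_{1*}\ R_{2*}))}{\sigma_-((R_{1*}\ R_{2*}))},
\]
and the error metric of \citet{chen2026} is
\begin{align*}
e^2(\Xi)=\min_{\Xi'\in\cO}\Big[&p\sigma_+^4\|G-G'\|_{\fn}^2+n\sigma_+^4\|H-H'\|_{\fn}^2+p\sum_m\|\alpha_m-\alpha_m'\|_2^2\\
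&+np\sum_m\sigma_{m+}^2\big(\|L_m-L_m'\|_{\fn}^2+\|R_m-R_m'\|_{\fn}^2\big)\Big].
\end{align*}
We work with $d(x)=\min_{y\in\cO}\|x-y\|$. Thus $d^2$ is $e^2/(np)$ with $\lambda_m,\lambda$ in place of $\sigma_{m+},\sigma_+$.

Define the residual map $\Phi=(\Phi_0,\Phi_1,\Phi_2)$ by
\begin{align*}
\Phi_0(x)&=\big(\lambda^2(U^\top U-I_r),\ \lambda^2(V^\top V-I_s),\ L_1^\top L_1-R_1^\top R_1,\ L_2^\top L_2-R_2^\top R_2\big),\\
\Phi_m(x)&=\frac{\Theta_m-\Theta_{m*}}{\sqrt{np}}=UL_mR_m^\top V^\top+\frac{a_m1_p^\top}{\sqrt p}-\frac{\Theta_{m*}}{\sqrt{np}}.
\end{align*}
On its target space, $\|\cdot\|^2$ is the sum of the squared Frobenius norms of the blocks. Then $\|\Phi_0\|^2=P$, and $\Phi$ vanishes on $\cO$. Let $J_x$ be the derivative of $\Phi$ at $x$, and put $\rho=\lambda_1^2\wedge\lambda_2^2$.

\begin{lemma}[Linearization]\label{lem:map}
Suppose that Condition~\ref{cond} holds and $0.9\le\lambda_m/\sigma_{m+}\le1.1$. Let $x\in\cC$ satisfy $d(x)\le\rho/2$, let $y$ be a point of $\cO$ nearest to $x$, and put $h=x-y$. For a universal constant $C$:
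\begin{enumerate}
\item[(i)] $\|J_xv\|\le C\|v\|$ for all $v$, and $\|\Phi(x)-J_xh\|\vee\|\Phi(x)-J_yh\|\le C\|h\|^2/\rho$;
\item[(ii)] $\|h\|\le C\kappa\kappa_+\|J_yh\|$.
\end{enumerate}
\end{lemma}

The next lemma says that, up to a small error, $\nabla f$ is the gradient of a weighted least-squares problem with residual $\Phi$. The data enter the proof only here.

\begin{lemma}[Form of the gradient]\label{lem:grad}
Under Assumption~\ref{ass:dgp} and \eqref{eq:regime}, there is an event of probability at least $1-3(n+p)^{-2}$, not depending on $\Xi^0$, on which the following holds. For every $x\in\cC$, there is an inner product $\langle\cdot,\cdot\rangle_x$ on the target space of $\Phi$ such that
\begin{gather}
c\,w_*\pi_-\|\cdot\|^2\le\|\cdot\|_x^2\le C\|\cdot\|^2,\label{eq:weights}\\
\big|\langle\nabla f(x),v\rangle-\langle\Phi(x),J_xv\rangle_x\big|\le\varepsilon\|J_xv\|_x\quad\text{for all }v,
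\qquad\text{where }\ \varepsilon^2=\frac{CK\pi_+}{\pi_-(n\wedge p)}.\label{eq:grad}
\end{gather}
\end{lemma}

\subsection{Error Bound for Joint Estimation}

\begin{assumption}[Initialization]\label{ass:init}
$\Xi^0\in\cC$ and $e^2(\Xi^0)/(np)\le\delta\kappa^{-2}\kappa_+^{-2}w_*\pi_-(\sigma_{1+}^4\wedge\sigma_{2+}^4)$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~3]{chen2026}}]\label{thm:main}
There are constants $\delta,\eta_0,C_1,c,C$ with the following property. Suppose that Assumptions~\ref{ass:dgp} and~\ref{ass:init} and \eqref{eq:regime} hold, that $0<\eta\le\eta_0$, and that
\begin{equation}\label{eq:size}
n\wedge p\ge\frac{C_1\kappa^4\kappa_+^4\pi_+}{(\sigma_{1+}^4\wedge\sigma_{2+}^4)\pi_-}\,\frac{K}{w_*^2\pi_-^2}.
\end{equation}
Then with probability at least $1-3(n+p)^{-2}$, simultaneously for all $t\ge0$,
\begin{equation}\label{eq:main}
e^2(\Xi^t)\le3\big(1-c\eta\kappa^{-2}\kappa_+^{-2}w_*\pi_-\big)^te^2(\Xi^0)+C\kappa^2\kappa_+^2\frac{\pi_+}{w_*\pi_-^2}K(n\vee p).
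\end{equation}
\end{theorem}

The original statement allows failure probability $10(n+p)^{-2}$. The constants do not depend on $M_0$, $M_2$, $M_3$, $w$, the ranks or the singular values, and $\Xi^0$ may depend on the data. They can be chosen once for all $\gamma\in[c_1w_*\pi_-,1]$. The original statement leaves implicit whether the small constant $\delta$ may depend on the constant $\gamma$. The following example shows that it must, so no proof can remove this dependence.

\begin{proposition}\label{prop:gamma}
Fix $\delta>0$. There are $\theta>0$ and instances satisfying Assumptions~\ref{ass:dgp} and~\ref{ass:init}, with $n=p\to\infty$ and all other quantities in \eqref{eq:size} fixed, that have the following property. For every sufficiently large $\gamma$, every $\eta$ sufficiently small in terms of $\gamma$, and every fixed $t$, we have $\mathbb{P}\{e^2(\Xi^t)\ge\theta np\}\to1$.
\end{proposition}

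\section{Discussion}\label{sec:disc}

In this proof the factorization enters through Lemma~\ref{lem:map} and the rank of $J_xv$, and the data enter through the two numbers $\|Z-\Pi\|_{\opn}$ and $\|Z\circ E\|_{\opn}$. We do not recover Lemma~2 of \citet{chen2026} far from the truth, since the theorem does not need it there.

Those authors ask whether the requirement $\pi_-\gtrsim(n\wedge p)^{-1/2}$ can be relaxed, and we leave this open. In our argument it arises at one point: the Taylor remainder in \eqref{eq:polar} is bounded using the upper estimate in \eqref{eq:weights}, which has no factor $\pi_+$.

\appendix

\section{Proof of the Error Bound}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:map}}

\emph{Part (i).} Let $\cB$ be the convex set on which the factors $U$, $V$, $L_m/\lambda_m$ and $R_m/\lambda_m$ have operator norm at most $2$. It contains $y$, and it contains $x$ because $\|h\|\le\rho/2$.

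Apart from affine terms, each block of $\Phi$ is a sum of at most two terms of the form $\pm\beta$ times a product of at most four such factors or their transposes. Here $\beta=\lambda^2$ for the first two blocks of $\Phi_0$, and $\beta=\lambda_m^2$ for the blocks involving $L_m$ and $R_m$. In both cases $\beta\ge\rho$, and by \eqref{eq:norm} the derivative of each factor in direction $v$ has Frobenius norm at most $\|v\|/\beta$. The affine terms have derivative of norm at most $\|v\|$. The product rule gives
\begin{equation}\label{eq:smooth}
\|D\Phi[v]\|\le C\|v\|,\qquad \|D^2\Phi[v,v]\|\le C\|v\|^2/\rho\qquad\text{on }\cB.
\end{equation}
Since $\Phi(y)=0$, Taylor's theorem at $x$ and at $y$ proves (i).

\medskip\noindent
\emph{Part (ii).} In this part, $(U,V,L_m,R_m,a_m)$ denotes $y$. For skew-symmetric $A,B,\Gamma_1,\Gamma_2$, the vector
\[
\tau=(UA,\ VB,\ L_m\Gamma_m-AL_m,\ R_m\Gamma_m-BR_m,\ 0)
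\]
is the velocity at $y$ of the curve in $\cO$ generated by the rotations $\exp(tA)$, $\exp(tB)$ and $\exp(t\Gamma_m)$. Hence $J_y\tau=0$, and $\langle h,\tau\rangle=0$ because $y$ is a nearest point. So $v=h-\tau$ satisfies $\|h\|\le\|v\|$ and $J_yv=J_yh$.

Write $v=(\dot U,\dot V,\dot L_m,\dot R_m,\dot a_m)$. Choose $A$ and $B$ to minimize $\|\dot U\|_{\fn}$ and $\|\dot V\|_{\fn}$, and then choose $\Gamma_m$ to minimize $\|\dot L_m\|_{\fn}$. The normal equations of these least-squares problems say that
\[
U^\top\dot U,\qquad V^\top\dot V,\qquad F_m:=L_m^\top\dot L_m\qquad\text{are symmetric.}
\]
With $z=\|J_yv\|$, it suffices to show that $\|v\|\le C\kappa\kappa_+z$.

Put $S_m=L_mR_m^\top$ and $\dot S_m=\dot L_mR_m^\top+L_m\dot R_m^\top$. The blocks of $J_yv$ are $2\lambda^2U^\top\dot U$, $2\lambda^2V^\top\dot V$, $Q_m$ and $X_m+\dot a_m1_p^\top/\sqrt p$, where
\[
Q_m=2F_m-\dot R_m^\top R_m-R_m^\top\dot R_m,\qquad
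X_m=\dot US_mV^\top+U\dot S_mV^\top+US_m\dot V^\top.
\]
Both $V$ and $\dot V$ have centered columns, since $x\in\cC$ and $y\in\cO$. Thus $X_m1_p=0$, so $X_m$ is orthogonal to $\dot a_m1_p^\top$, and
\begin{equation}\label{eq:blocks}
\lambda^2\|U^\top\dot U\|_{\fn},\quad\lambda^2\|V^\top\dot V\|_{\fn},\quad\|Q_m\|_{\fn},\quad\|X_m\|_{\fn},\quad\|\dot a_m\|_2\quad\text{are all at most }z.
\end{equation}

\emph{The outer factors.} Let $\dot U_\perp=(I_n-UU^\top)\dot U$. Then $(I_n-UU^\top)X_mV=\dot U_\perp L_mR_m^\top$. Since $\sigma_-(R_m)\ge\sigma_+/\kappa_+$ and $\sigma_-((L_1\ L_2))\ge\sigma_+/\kappa$, the rank conditions give
\[
2z^2\ge\sum_m\|\dot U_\perp L_mR_m^\top\|_{\fn}^2\ge\frac{\sigma_+^2}{\kappa_+^2}\|\dot U_\perp(L_1\ L_2)\|_{\fn}^2\ge\frac{\sigma_+^4}{\kappa^2\kappa_+^2}\|\dot U_\perp\|_{\fn}^2.
\]
Together with \eqref{eq:blocks}, this yields $\lambda^2\|\dot U\|_{\fn}\le C\kappa\kappa_+z$. Transposing $X_m$ gives the same bound for $\dot V$.

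\emph{The inner factors.} We have $\dot S_m=U^\top X_mV-U^\top\dot US_m-S_m\dot V^\top V$ and $\|S_m\|_{\opn}\le\sigma_+^2$, so $\|\dot S_m\|_{\fn}\le Cz$ by \eqref{eq:blocks}. Because $F_m$ is symmetric, the cross term in $\|\dot S_m\|_{\fn}^2$ satisfies
\[
2\langle\dot L_mR_m^\top,L_m\dot R_m^\top\rangle=2\langle F_m,\dot R_m^\top R_m\rangle=\langle F_m,2F_m-Q_m\rangle\ge-\tfrac18\|Q_m\|_{\fn}^2.
\]
Therefore
\[
\sigma_{m-}^2\big(\|\dot L_m\|_{\fn}^2+\|\dot R_m\|_{\fn}^2\big)\le\|\dot L_mR_m^\top\|_{\fn}^2+\|L_m\dot R_m^\top\|_{\fn}^2\le\|\dot S_m\|_{\fn}^2+\tfrac18\|Q_m\|_{\fn}^2\le Cz^2.
\]
As $\lambda_m\le1.1\kappa_+\sigma_{m-}$, every term of $\|v\|^2$ is now bounded by $C\kappa^2\kappa_+^2z^2$. \qed

\subsection{Proof of Lemma~\ref{lem:grad}}

\emph{The event.} Let $N=n+p$. We use the following result of \citet[Corollary~3.12 and Remark~3.13]{bandeira2016}, applied to the symmetric dilation; see also \citet[Theorem~3.4]{chen2021}. If an $n\times p$ matrix has independent centered entries, with variances at most $\nu^2$ and absolute values at most $u$, then its operator norm is at most $C(\nu\sqrt N+u\sqrt{\log N})$ with probability at least $1-N^{-2}$, where $C$ is universal.

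Let $X$ be $Z-\Pi$ or $Z\circ E$. Put $\nu=(b\vee1)\sqrt{\pi_+}$ and $u=(b\vee1)\sqrt{8\log N}$. The entries of $X$ are independent and centered, with variances at most $\nu^2$ and $\mathbb{P}(|X_{ij}|>u)\le2N^{-4}$. The truncation $X'_{ij}=X_{ij}1\{|X_{ij}|\le u\}$ thus satisfies $\mathbb{P}(X'\ne X)\le N^{-2}/2$. By Cauchy--Schwarz, $|\mathbb{E}X'_{ij}|^2\le2\nu^2N^{-4}$, so $\|\mathbb{E}X'\|_{\opn}\le\nu$. Apply the cited bound to $X'-\mathbb{E}X'$, whose entries are bounded by $2u$, and use \eqref{eq:regime}. With probability at least $1-3N^{-2}$,
\begin{equation}\label{eq:event}
\|Z-\Pi\|_{\opn}+\|Z\circ E\|_{\opn}\le C\sqrt{\pi_+(n\vee p)}.
\end{equation}
The rest of the argument is deterministic.

\medskip\noindent
\emph{Sampling error as noise.} Let $A$ and $B$ have columns $A_k$ and $B_k$. For any matrix $X$ and unit vectors $\xi,\zeta$, Cauchy--Schwarz gives Schur's inequality
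\[
\xi^\top\big(X\circ(AB^\top)\big)\zeta=\sum_k(\xi\circ A_k)^\top X(\zeta\circ B_k)\le\|X\|_{\opn}\|A\|_{2,\infty}\|B\|_{2,\infty}.
\]
Applying it to $(GL_1)(HR_1)^\top$ and to $\alpha_11_p^\top$ shows that $\|X\circ\Theta_1\|_{\opn}\le M_1\|X\|_{\opn}$ at every point of $\cC$, including $\Xi_*$.

Now let $x\in\cC$ and $\Delta_m=\Theta_m-\Theta_{m*}$. Since $\nabla\ell_1=Z\circ(\Delta_1-E)$ and $\nabla\ell_2=\sigma(\Theta_2)-Z$, we can write $\nabla\ell_m=W_m\circ\Delta_m+N_m$, with
\begin{alignat*}{2}
W_1&=\Pi,&\qquad N_1&=(Z-\Pi)\circ\Delta_1-Z\circ E,\\
W_2&=\int_0^1\sigma'(\Theta_{2*}+t\Delta_2)\,dt,&N_2&=\Pi-Z.
\end{alignat*}
By Schur's inequality and \eqref{eq:event}, $\|N_m\|_{\opn}\le C\sqrt{\pi_+(n\vee p)}$. All entries of $W_m$ lie in $[\pi_-/2,1]$, because $\sigma'\ge\exp(-M_2)/4$ on $[-M_2,M_2]$.

\medskip\noindent
\emph{The inner product.} Define
\[
\langle\Psi,\Psi'\rangle_x=2\gamma\langle\Psi_0,\Psi_0'\rangle+\sum_mw_m\langle W_m\circ\Psi_m,\Psi_m'\rangle,
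\]
which satisfies \eqref{eq:weights} by \eqref{eq:regime}. For $\Psi=J_xv$, the chain rule gives
\begin{equation}\label{eq:noise}
\langle\nabla f(x),v\rangle-\langle\Phi(x),\Psi\rangle_x=\frac1{\sqrt{np}}\sum_mw_m\langle N_m,\Psi_m\rangle.
\end{equation}
The matrix $\Psi_m$ is a derivative of $(UL_m)(VR_m)^\top+a_m1_p^\top/\sqrt p$, so its rank is at most $2K_m+1\le3K$. Hence $|\langle N_m,\Psi_m\rangle|\le\sqrt{3K}\|N_m\|_{\opn}\|\Psi_m\|_{\fn}$. Finally,
\[
\sum_mw_m\|\Psi_m\|_{\fn}\le\Big(\sum_mw_m\|\Psi_m\|_{\fn}^2\Big)^{1/2}\le\sqrt{2/\pi_-}\,\|\Psi\|_x,
\]
which proves \eqref{eq:grad}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event of Lemma~\ref{lem:grad}. Put $\mu=\kappa^{-2}\kappa_+^{-2}w_*\pi_-\le1/4$, and take $\delta\le1/100$. By Assumption~\ref{ass:init}, $L_m^0$ and $R_m^0$ lie within $\sigma_{m+}/10$ of rotations of $L_{m*}$ and $R_{m*}$. Thus $0.9\le\lambda_m/\sigma_{m+}\le1.1$. Since $0.9^4>1/2$ and $1.1^4<3/2$,
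\begin{equation}\label{eq:compare}
\frac12\,\frac{e^2}{np}\le d^2\le\frac32\,\frac{e^2}{np},\qquad \sigma_{1+}^4\wedge\sigma_{2+}^4\le2\rho^2.
\end{equation}

\medskip\noindent
\emph{One step.} Let $x\in\cC$ have $d=d(x)\le\rho/2$, and take $y$ and $h$ as in Lemma~\ref{lem:map}. Write $g=\nabla f(x)$ and $\Phi=\Phi(x)$. Taking $v=h$ in \eqref{eq:grad} and completing the square gives
\begin{align}
2\langle g,h\rangle&\ge2\langle\Phi,J_xh\rangle_x-2\varepsilon\|J_xh\|_x\notag\\
&=\|\Phi\|_x^2-\|\Phi-J_xh\|_x^2+\big(\|J_xh\|_x-\varepsilon\big)^2-\varepsilon^2
\ \ge\ \|\Phi\|_x^2-Cd^4/\rho^2-\varepsilon^2,\label{eq:polar}
\end{align}
by Lemma~\ref{lem:map}(i) and \eqref{eq:weights}. Taking $v=g$ in \eqref{eq:grad} and using $\|J_xg\|_x\le C\|g\|$ gives $\|g\|\le C(\|\Phi\|_x+\varepsilon)$. We can therefore choose $\eta_0\le1$ so that $\eta\|g\|^2\le\frac12\|\Phi\|_x^2+\varepsilon^2$.

The set $\cC$ is convex and invariant under the rotations, so $y\in\cC$ and projection does not increase the distance to $y$. The next iterate $x^+$ in \eqref{eq:pgd} thus satisfies
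\[
d^2(x^+)\le\|h-\eta g\|^2\le d^2-\tfrac12\eta\|\Phi\|_x^2+C\eta d^4/\rho^2+2\eta\varepsilon^2.
\]
By \eqref{eq:weights} and both parts of Lemma~\ref{lem:map},
\[
\|\Phi\|_x^2\ge cw_*\pi_-\big(\tfrac12\|J_yh\|^2-\|\Phi-J_yh\|^2\big)\ge c\mu d^2-Cd^4/\rho^2.
\]
Hence there are constants $c_2\le1\le C_2$ such that
\[
d^2(x^+)\le(1-2c_2\eta\mu)d^2+C_2\eta d^4/\rho^2+2\eta\varepsilon^2.
\]
Set $\bar d^{\,2}=c_2\mu\rho^2/C_2\le\rho^2/4$. For $x\in\cC$ with $d(x)\le\bar d$, the quartic term is absorbed:
\begin{equation}\label{eq:step}
d^2(x^+)\le(1-c_2\eta\mu)\,d^2(x)+2\eta\varepsilon^2.
\end{equation}

\medskip\noindent
\emph{Iteration.} Assumption~\ref{ass:init} and \eqref{eq:compare} give $d^2(x^0)\le3\delta\mu\rho^2\le\bar d^{\,2}$, provided $\delta\le c_2/(3C_2)$. Likewise, \eqref{eq:size} and \eqref{eq:compare} give $\varepsilon^2\le(C/C_1)\mu^2\rho^2$, so $2\varepsilon^2\le c_2\mu\bar d^{\,2}$ for a large constant $C_1$. By \eqref{eq:step} and induction, $d(x^t)\le\bar d$ for all $t$, and
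\[
d^2(x^t)\le(1-c_2\eta\mu)^td^2(x^0)+\frac{2\varepsilon^2}{c_2\mu}.
\]
By \eqref{eq:compare}, we conclude that $e^2(\Xi^t)\le3(1-c_2\eta\mu)^te^2(\Xi^0)+4np\,\varepsilon^2/(c_2\mu)$, which is \eqref{eq:main}. \qed

\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}

Take $r=s=K_1=K_2=1$, $(M_0,M_1,M_2,M_3)=(1,2,2,-1)$, $w=1/2$ and $E=0$. Let $G_*=1_n$, let $H_*\in\{\pm1\}^p$ have zero sum, and let $L_{m*}=R_{m*}=1$ and $\alpha_{m*}=0$. Fix an integer $k\ge2$ with $4/k\le\delta w_*\pi_-$, let $n=p$ be a multiple of $2k$, and let $\gamma\ge3k$. Obtain $\Xi^0$ from $\Xi_*$ by negating the first $n/k$ entries of $G_*$. Both assumptions hold, $\lambda_m=1$, and $e^2=np\,d^2$.

Let $\bar f=\mathbb{E}f-\mathbb{E}f(x_*)$. The expected losses are minimized at $\Theta_{m*}$ and have entrywise second derivatives at most $1$. Hence $\bar f\ge\gamma P$ and $\bar f(x^0)\le2/k$. At any point of $\cC$ where $G$ has at least $n/k$ zero entries, $U^\top U\le1-1/k$, so $\bar f\ge\gamma/k^2\ge3/k$.

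Here $\cC\subset\cB$ and $\cC$ has bounded diameter. By \eqref{eq:smooth}, $\nabla\bar f$ is $\Lambda$-Lipschitz on $\cC$, with $\Lambda$ depending only on $\gamma$. Run \eqref{eq:pgd} on $\bar f$ from $x^0$ with $\eta\le1/\Lambda$, and call the iterates $\bar x^t$. On the segment joining $\bar x^t$ to $\bar x^{t+1}$, the usual descent inequality gives $\bar f\le\bar f(\bar x^t)\le2/k$. By symmetry, $G$ stays constant on the first $n/k$ rows and on the remaining rows. Neither value can pass through zero, so their signs remain opposite. Thus $d^2(\bar x^t)\ge1/k$ for all $t$.

The right side of \eqref{eq:noise} equals $\langle\nabla f(x)-\nabla\bar f(x),v\rangle$. On the event \eqref{eq:event}, it follows from \eqref{eq:grad} and \eqref{eq:smooth} that $\|\nabla f-\nabla\bar f\|\le C\varepsilon$ on $\cC$. Therefore
\[
\|x^{t+1}-\bar x^{t+1}\|\le2\|x^t-\bar x^t\|+C\eta\varepsilon.
\]
Since $\varepsilon\to0$, we have $\|x^t-\bar x^t\|\to0$ in probability for each fixed $t$. The claim follows with $\theta=1/(2k)$. \qed

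\end{document}
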